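# HIDDEN INERTIA IN NEUTRAL APPROXIMATIONS OF IMPLICIT DIFFERENTIAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the limit, as the delay $\Delta$ vanishes, of optimal control problems for neutral inclusions $\frac{d}{dt}[x(t)-Ax(t-\Delta)]\in F$ with a singular matrix $I-A$. We assume that $1$ is a semisimple eigenvalue of $A$, that the other eigenvalues lie inside the unit disc, that the history is constant, and that $F$ is bounded, Lipschitzian, and convex-valued. The algebraic variables are confined, up to a vanishing tolerance, to a compact convex set on which $F$ satisfies a uniform interiority condition. The limit is generally not the implicit inclusion obtained by putting $\Delta=0$. On the time scale $\sqrt\Delta$ the algebraic variables obey a second-order inclusion. The limiting system averages over its periodic motions and includes a hyperbolic equation for oscillations of period $\Delta$. We also find the limit when the eigenvalue $1$ is replaced by $1-\varepsilon$ with $\varepsilon\downarrow0$, using a stronger interiority condition if $\varepsilon$ is of exact order $\sqrt\Delta$. The relaxed implicit inclusion is recovered for all such data if and only if $I-A$ has corank one and $\varepsilon/\sqrt\Delta\to\infty$.

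**Key words.** optimal control, neutral functional-differential inclusions, implicit differential inclusions, small delay, singular perturbations, averaging

**AMS subject classification.** 49J21, 49J45, 34K40, 34K09, 34A09.

## 1 Introduction

This paper is devoted to neutral functional-differential inclusions with a small delay whose formal limit is a *singular implicit inclusion*. Mordukhovich and Wang [16] obtained necessary optimality conditions for neutral inclusions with a fixed positive delay. In their Remark 6.3 they propose to treat implicit inclusions with a possibly singular matrix by letting the delay tend to zero, without specifying the approximating problems. This raises a question that comes before any optimality condition: *to what do the neutral problems converge in the singular case?*

Write $x=(y,z)\in Y\times Z=\mathbb R^{n-d}\times\mathbb R^d$, where $1\le d<n$, and let $A=\operatorname{diag}(S,I)$ with $S$ of spectral radius less than one. In suitable coordinates this describes every matrix whose powers converge to a projection of rank $d$. To allow some damping, put $A_k:=\operatorname{diag}(S,(1-\varepsilon_k)I)$, where $0\le\varepsilon_k<1$ and $\varepsilon_k\to0$. The choice $\varepsilon_k=0$ is included. Given delays $\Delta_k\downarrow0$ and tolerances $\eta_k\to0$, we consider the problem $(P_k)$:

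$$\text{minimize}\quad\varphi(y(b))\tag{1.1}$$

over absolutely continuous arcs satisfying

$$\frac d{dt}\big[x(t)-A_kx(t-\Delta_k)\big]\in F(x(t),x(t-\Delta_k))\ \text{ a.e. }t\in[0,b],\qquad x(t)=x_0=(y_0,z_0)\ \text{ for }t\le0,\tag{1.2}$$

$$z(t)\in D+\eta_k\mathbb B\ \text{ for }t\in[0,b],\qquad y(b)\in\Omega+\eta_k\mathbb B.\tag{1.3}$$

Here $\varphi$ is continuous, $\Omega$ is closed, and $D$ is compact and convex. The tolerances play the same role as the endpoint perturbations in the discrete approximations of [16]. With the abbreviations $F(x):=F(x,x)$ and $E:=I-S$, the formal limit of (1.2) is

$$\frac d{dt}[(I-A)x(t)]\in F(x(t)),\qquad\text{that is,}\qquad(E\dot y,0)\in F(y,z).\tag{1.4}$$

Every implicit inclusion with a constant matrix of rank $n-d$ takes this form after linear changes of the variables and equations. We call $z$ the *algebraic variable*.

The study of uncontrolled neutral equations with small delay goes back to Vasil'eva and Rozhkov; see [18], and [6] for more recent results. It is known that small delays can destroy stability [13]. For retarded control systems, Bonalli, Hérissé, and Trélat [5] give conditions under which optimal processes and extremals depend continuously on the delays. Implicit control systems have been studied directly by Devdariani and Ledyaev [8]. We know of no result identifying the limit of $(P_k)$.

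Two effects are lost in (1.4). First, for a smooth function $z$,

$$\frac d{dt}[z(t)-(1-\varepsilon)z(t-\Delta)]\approx\Delta\ddot z+\varepsilon\dot z,$$

so the delay acts as a mass and $\varepsilon$ as friction. Second, $\Delta$-periodic functions are almost annihilated by the same operator, so a bounded velocity can build up a periodic *profile* of order one. Accordingly, $z$ splits into a fast motion $m$ and a slowly changing profile. There are four regimes.

| Damping | Operator governing $m$ | Time scale of $m$ | Profile |
|---|---|---|---|
| $\varepsilon=O(\Delta)$, including $\varepsilon=0$ | $m''$ | $\sqrt\Delta$ | present |
| $\Delta\ll\varepsilon\ll\sqrt\Delta$ | $m''$ | $\sqrt\Delta$ | absent |
| $\varepsilon\sim\kappa\sqrt\Delta$, $0<\kappa<\infty$ | $m''+\kappa m'$ | $\sqrt\Delta$ | absent |
| $\varepsilon\gg\sqrt\Delta$ | $m'$ | $\varepsilon$ | absent |

We prove convergence of the sets of arcs $y(\cdot)$, and of the optimal values, to those of an explicit averaged system. Besides boundedness, convexity, and Lipschitz continuity of $F$, we require that zero be uniformly interior to the $Z$-projection of $F(y,z)$ for $z\in D$. A stronger form of this condition is used in the third regime. We then show that the limit is the relaxation of (1.4) for all such data exactly when $d=1$ and $\varepsilon\gg\sqrt\Delta$. Thus damping that removes all oscillations of period $\Delta$ may still give the wrong optimal value.

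Our approach belongs to the averaging theory of singularly perturbed control systems developed by Gaitsgory [9], Grammel [12], Artstein [1], and others; see [10] for several time scales. From that theory we take the use of long-run and periodic averages, and the observation that they can outperform equilibria. The special role of a scalar first-order fast variable is also known [2]. Those results start from a given fast ordinary differential system and do not apply directly to (1.2). Treating the position within a delay interval as a space variable is a familiar device [11], and slowing a mechanical motion along its own path is used in robotics [14]. Here a slowing procedure both closes fast motions into loops and makes them robust to perturbations, without any stability assumption on the fast dynamics.

Section 2 gives an exact splitting of neutral trajectories and defines the limiting system. Section 3 contains the constructions for fast motions. The convergence theorems are proved in Section 4. In Section 5 we compare the limit with (1.4), and in Section 6 we derive necessary optimality conditions.

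Throughout, $\mathbb B$ is the closed unit ball of the space in question and haus is the Hausdorff distance. Velocities are written $f=(u,v)\in Y\times Z$, and $Pf:=v$. Dots denote derivatives in $t$, and primes denote derivatives in the fast variables. Constants $C$ depend only on the data. We often omit the index $k$.

## 2 Splitting of trajectories and the limiting system

The following *standing assumptions* are used in all the results.

**(H1)** The sets $F(x_1,x_2)\subset M\mathbb B$ are nonempty, compact, and convex, and for some $\ell\ge1$
$$\operatorname{haus}\big(F(x_1,x_2),F(\hat x_1,\hat x_2)\big)\le\ell\big(|x_1-\hat x_1|+|x_2-\hat x_2|\big).$$

**(H2)** The limits $\alpha:=\lim\varepsilon_k/\Delta_k$ and $\kappa:=\lim\varepsilon_k/\sqrt{\Delta_k}$ exist in $[0,\infty]$.

**(H3)** One has $z_0\in D$, and there is $r>0$ such that
$$\tfrac12K+r\mathbb B\subset PF(x)\quad\text{for all }x\in Y\times D.$$
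Here $K:=\{0\}$ if $\kappa\in\{0,\infty\}$. If $0<\kappa<\infty$, then $K$ is the closed convex hull of $0$ and all the sets $PF(x)$, $x\in Y\times D$.

Assumption (H2) always holds along a subsequence, and $\alpha<\infty$ implies $\kappa=0$. Assumption (H3) holds in every regime if, for example, $PF(x)$ is a fixed neighborhood of zero.

Define the fast time scale $\sigma$ and the fast operator $L$ by

$$\sigma:=\sqrt\Delta,\quad Lm:=m''+\kappa m'\quad\text{if }\kappa<\infty;\qquad\sigma:=\varepsilon,\quad Lm:=m'\quad\text{if }\kappa=\infty.$$

Put $h:=\Delta/\sigma$, $a_k:=\Delta/\sigma^2$, and $c_k:=\varepsilon/\sigma$. Then $\sigma\to0$ and $h\to0$, while $(a_k,c_k)$ tends to $(1,\kappa)$ in the first case and to $(0,1)$ in the second. Let $R:=\operatorname{diam}D+2M$.

The space of *profiles* is $\mathcal W:=\{W\in C([0,1];Z)\mid W(0)=W(1)=0\}$. We norm $Y\times\mathcal W$ by $|y|+\max|W|$. For $f=(u,v)\in L^\infty([0,1];\mathbb R^n)$, a bar denotes the integral over $[0,1]$, and

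$$(\mathcal Jv)(\theta):=\int_0^\theta(v-\bar v),\qquad\Lambda f:=(\bar u,\mathcal Jv)\in Y\times\mathcal W.$$

By the Arzelà–Ascoli theorem, $\Lambda$ takes weak* convergent sequences to norm convergent ones. In particular, $\mathcal K:=\Lambda(M\mathbb B)$ is compact and convex.

For a Lipschitz function $\Xi=(\Xi^1,\Xi^2)\colon[0,b]\to Y\times\mathcal W$ with $\Xi(0)=0$, put

$$(\Gamma\Xi)(t):=\Big(y_0+E^{-1}\Xi^1(t),\ \int_0^te^{-\alpha(t-s)}\,d\Xi^2(s)\Big),$$

where the second component is zero if $\alpha=\infty$. Integration by parts gives

$$\|(\Gamma\Xi)(t)-(\Gamma\hat\Xi)(t)\|\le C\max_{s\le t}\|\Xi(s)-\hat\Xi(s)\|.\tag{2.1}$$

Let $f$ be bounded and measurable on $[0,\infty)$, and let $x$ solve $\frac d{dt}[x(t)-A_kx(t-\Delta)]=f(t)$ with history $x_0$. For a trajectory of (1.2) we extend $f$ by zero beyond $b$. We call $[j\Delta,(j+1)\Delta)$ the $j$th *cell* and set

$$f_j(\theta):=f((j+\theta)\Delta),\qquad m_j:=z(j\Delta),\qquad q_j:=(m_{j+1}-m_j)/h.$$

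Define $W_j\in\mathcal W$ by

$$z((j+\theta)\Delta)=m_j+\theta hq_j+W_j(\theta).\tag{2.2}$$

Thus $q_j=0$ and $W_j=0$ for $j<0$. Finally, put

$$X_k(t):=\big(y(t),W_{\lfloor t/\Delta\rfloor}\big),\qquad\Xi_k(t):=\int_0^t\Lambda f_{\lfloor s/\Delta\rfloor}\,ds.$$

**Lemma 2.1** *The following assertions hold.*

(i) *For $j\ge0$,*
$$a_k\frac{q_j-q_{j-1}}h+c_kq_{j-1}=\bar v_j,\qquad W_j=(1-\varepsilon)W_{j-1}+\Delta\mathcal Jv_j.\tag{2.3}$$
*Moreover, $c_kq_j$ is a convex combination of $0,\bar v_0,\dots,\bar v_j$.*

(ii) *As $k\to\infty$, both $X_k(t)-(\Gamma\Xi_k)(t)$ and $X_k(t)-X_k(t-\Delta)$ tend to zero, uniformly in $t\in[0,b]$ and in $f$ from bounded subsets of $L^\infty$.*

(iii) *If $|f|\le M$ and $z(t)\in D+\eta\mathbb B$ on $[0,b]$, then $|q_j|\le R+2\eta$ whenever $(j+1)\Delta\le b$.*

**Proof.** For $t=(j+\theta)\Delta$, integration gives

$$z(t)-(1-\varepsilon)z(t-\Delta)=m_j-(1-\varepsilon)m_{j-1}+\Delta\int_0^\theta v_j.$$

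At $\theta=1$ this reads $q_j=(1-\varepsilon)q_{j-1}+\sigma\bar v_j$, which is the first identity in (2.3). Subtracting from each side its affine interpolant in $\theta$ gives the second. Also $c_kq_j=\varepsilon\sum_{i=0}^j(1-\varepsilon)^{j-i}\bar v_i$, which completes (i).

Since $\sum|S^i|<\infty$, the derivative $\dot y(t)=\sum_{i\Delta\le t}S^iu(t-i\Delta)$ is uniformly bounded. Hence $E(y(t)-y_0)=\Xi_k^1(t)+O(\Delta)$. Furthermore,

$$W_j=\Delta\sum_{i=0}^j(1-\varepsilon)^{j-i}\mathcal Jv_i .$$

Therefore $\varepsilon W_j=O(\Delta)$ and $W_j-W_{j-1}=O(\Delta)$. If $\alpha=\infty$, it follows that $W_j\to0$ uniformly. If $\alpha<\infty$, then $(1-\varepsilon)^{\lfloor t/\Delta\rfloor-\lfloor s/\Delta\rfloor}\to e^{-\alpha(t-s)}$ uniformly for $0\le s\le t\le b$. This proves (ii).

In (iii) we have $|c_kq_j|\le M$ by (i), which suffices if $\kappa=\infty$. Otherwise (2.3) gives $|q_j-q_{j-1}|\le2Mh$. With $N:=\lceil1/h\rceil$, the vector $q_j$ is then within $2M$ of the mean of $q_{j-N+1},\dots,q_j$. This mean equals $(m_{j+1}-m_{j+1-N})/(Nh)$ and has norm at most $\operatorname{diam}D+2\eta$. $\triangle$

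We now define the limiting system. For $X=(y,W)\in Y\times\mathcal W$ let

$$D_W:=\{m\in Z\mid m+W(\theta)\in D\text{ for all }\theta\}.$$

This is a compact convex subset of $D$, possibly empty. A *fast process at $X$* on an interval $I$ consists of a Lipschitz function $m\colon I\to D_W$ and a measurable function $f=(u,v)$ on $I\times[0,1]$ such that

$$f(\tau,\theta)\in F\big(y,m(\tau)+W(\theta)\big)\ \text{ a.e.},\qquad Lm(\tau)=\int_0^1v(\tau,\theta)\,d\theta.\tag{2.4}$$

The equation is understood in distributions, so $m'$ is Lipschitz when $\kappa<\infty$. The *mean* of the process over $[0,T]$ is $\frac1T\int_0^T\Lambda f(\tau,\cdot)\,d\tau$.

Let $\mathcal G(X)$ be the closure of the set of means, over a period, of all periodic fast processes at $X$. Let $G(y)$ be the projection of $\mathcal G(y,0)$ onto $Y$. When $W=0$, convexity allows us to replace $f$ in (2.4) by $\bar f$. Hence

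$$G(y)\times\{0\}\subset\mathcal G(y,0).\tag{2.5}$$

A *limiting trajectory* is a function $X=\Gamma\Xi$, where $\Xi(t)=\int_0^tg$ and $g$ is Bochner integrable with $g(t)\in\mathcal G(X(t))$ a.e. Explicitly, $X(0)=(y_0,0)$ and

$$(E\dot y,\ \dot W+\alpha W)\in\mathcal G(y,W)\quad\text{if }\alpha<\infty;\qquad E\dot y\in G(y),\ \ W=0\quad\text{if }\alpha=\infty.\tag{2.6}$$

For $\alpha<\infty$ the profile thus obeys a hyperbolic equation $W_{t\theta}+\alpha W_\theta=\hat v$, where $\hat v$ is a limit of $\tau$-averages of $v$. We denote by $\mathcal Y$ the set of $y$-components of limiting trajectories. The *limiting problem* $(P)$ is to minimize $\varphi(y(b))$ over $y\in\mathcal Y$ with $y(b)\in\Omega$.

## 3 Closing and perturbing fast processes

This section provides the two properties of fast processes needed for convergence: long pieces can be closed into loops, and loops can be made insensitive to small errors in the state.

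Call a fast process *tame* if $|m'|\le R$ and, in the case $0<\kappa<\infty$, also $\kappa m'\in K$. Periodic processes are tame. This is clear for $\kappa=\infty$. For $0<\kappa<\infty$, periodicity gives

$$\kappa m'(\tau)=\kappa\int_0^\infty e^{-\kappa s}\bar v(\tau-s)\,ds\in K.$$

Thus $|m''|\le2M$ for every finite $\kappa$, and $|m'(\tau)|\le|m(\tau+1)-m(\tau)|+M\le R$.

**Lemma 3.1** *Let $(m,f)$ be a tame process at $X=(y,W)$ on $[0,T]$, let $m^*\in D_W$, and let $0\le\delta\le1/2$. Then there is a fast process $(\tilde m,\tilde f)$ at $X$ on an interval $[0,\tilde T]$ with the following properties.*

(a) *$\tilde m=m^*$ near both endpoints.*

(b) *$\displaystyle|\tilde T-T|+\Big\|\int_0^{\tilde T}\Lambda\tilde f\,d\tau-\int_0^T\Lambda f\,d\tau\Big\|\le C(1+\delta T)$.*

(c) *For a.e. $(\tau,\theta)$, with $x=(y,\tilde m(\tau)+W(\theta))$, the vector $\tilde f(\tau,\theta)$ has the form*
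$$(1-\delta)f^1+\delta f^0,\quad\text{where }f^0,f^1\in F(x)\ \text{ and }\ Pf^0+\tfrac r2\mathbb B\subset PF(x).\tag{3.1}$$

**Proof.** Put $c:=r/(2R)$ and

$$s(\tau):=(1-\delta)\tanh\big(c\min\{\tau,T_1-\tau\}\big),\qquad\chi(\tau):=\int_0^\tau s,$$

where $T_1$ is chosen so that $\chi(T_1)=T$. Then $|s'|\le c(1-s^2)$. Since $\int_0^\infty(1-\tanh)\le1$, we have $T\ge(1-\delta)(T_1-2/c)$, and hence

$$0\le T_1-T=\int_0^{T_1}(1-s)\,d\tau\le2\delta T+2/c.\tag{3.2}$$

Let $\tilde m:=m\circ\chi$. Direct differentiation shows that $L\tilde m=\omega\,\bar v(\chi)+(1-\omega)e$. Here $\omega:=s$ and $e:=0$ if $\kappa=\infty$, while for $\kappa<\infty$

$$\omega:=s^2,\qquad e:=\frac s{1+s}\,\kappa m'(\chi)+\frac{s'}{1-s^2}\,m'(\chi).$$

Tameness gives $e\in\frac12K+\frac r2\mathbb B$. By (H3) there is a measurable selection $f^0(\tau,\theta)\in F(y,\tilde m(\tau)+W(\theta))$ with $Pf^0=e(\tau)$, and it satisfies the last inclusion in (3.1). Set

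$$\tilde f(\tau,\theta):=\omega f(\chi(\tau),\theta)+(1-\omega)f^0(\tau,\theta).$$

This defines a fast process on $[0,T_1]$. Since $\omega\le1-\delta$, the convexity of $F(x)$ yields (c).

We have $\int_0^T\Lambda f\,d\tau=\int_0^{T_1}s\,\Lambda f(\chi,\cdot)\,d\tau$ and $|\omega-s|+(1-\omega)\le3(1-s)$. Thus (3.2) gives (b) for this process.

It remains to arrange (a). Join $m^*$ to $m(0)$, and $m(T)$ to $m^*$, by smooth motions along segments in $D_W$. Take them constant near their endpoints and so slow that $|L\tilde m|\le r/2$. Their durations can be bounded in terms of the data. On these pieces use $\omega=0$ and $e=L\tilde m$. If $\kappa<\infty$, the velocity $\tilde m'$ vanishes on both sides of each junction, because $s(0)=s(T_1)=0$. So the concatenation satisfies (2.4) in every regime. $\triangle$

**Corollary 3.2** *The set $\mathcal G(X)$ is compact and convex. The mean of any tame process at $X$ on $[0,T]$ belongs to $\mathcal G(X)+(C/T)\mathbb B$.*

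**Proof.** Compactness follows from $\mathcal G(X)\subset\mathcal K$. Apply Lemma 3.1 with $\delta=0$. By (a) the new process extends periodically, and by (b) its mean differs from the original one by at most $C/T$.

Given two periodic processes, restrict both to $[0,T]$, close them at the same point $m^*$, and concatenate. As $T\to\infty$, the resulting means tend to the midpoint of the two given means. This proves convexity. $\triangle$

The representation (3.1) leaves room to prescribe the algebraic velocity exactly after the state has been perturbed.

**Lemma 3.3** *Let $(u,v)$ have the form (3.1) with $0<\delta\le1/2$, and put $\beta:=\delta r/6$. Suppose that $\operatorname{haus}(F(x_1,x_2),F(x))\le\beta$ and $|e|\le\beta$. Then $(\hat u,v+e)\in F(x_1,x_2)$ for some $\hat u$ with $|\hat u-u|\le(2M+r)\delta$.*

**Proof.** Choose $\hat f^1\in F(x_1,x_2)$ within $\beta$ of $f^1$, and define $\hat e$ by $(1-\delta)P\hat f^1+\delta\hat e=v+e$. Then $|\hat e-Pf^0|\le2\beta/\delta=r/3$. Comparison of support functions gives

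$$Pf^0+(r/2-\beta)\mathbb B\subset PF(x_1,x_2).$$

Hence $\hat e=P\hat f^0$ for some $\hat f^0\in F(x_1,x_2)$. The vector $(1-\delta)\hat f^1+\delta\hat f^0$ has the required properties. $\triangle$

**Lemma 3.4** *There are constants $C_0,\rho_0>0$ with the following property. Let $g\in\mathcal G(y,W)$, $m^*\in D_W$, and $0<\rho\le\rho_0$. Then there are a $C^\infty$ function $m\colon\mathbb R\to D_W$ and a measurable function $f=(u,v)$ on $\mathbb R\times[0,1]$, periodic in $\tau$ with a common period, such that:*

(a) *$m=m^*$ near $\tau=0$, $Lm=\bar v$, $|f|\le M$, and $f$ is Lipschitz in $\tau$ uniformly in $\theta$;*

(b) *the mean of $\Lambda f$ over a period is within $C_0\rho$ of $g$;*

(c) *for a.e. $\theta$ and all $\tau$, if $x_1,x_2$ are within $\rho$ of $(y,m(\tau)+W(\theta))$ and $|e|\le\rho$, then*
$$(\hat u,v(\tau,\theta)+e)\in F(x_1,x_2)\quad\text{for some }\hat u\text{ with }|\hat u-u(\tau,\theta)|\le C_0\rho.$$

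**Proof.** Put $\rho_0:=r/(48\ell)$ and $\delta:=24\ell\rho/r$. Choose a periodic process with mean within $\rho$ of $g$, and restrict it to $[0,T]$, where $T\ge1/\rho$ is a multiple of its period. Apply Lemma 3.1 and extend periodically. The new process has mean within $C\rho$ of $g$. Since $\beta=4\ell\rho$, Lemma 3.3 shows that it satisfies (c) for a.e. $(\tau,\theta)$, even for $x_1,x_2$ within $2\rho$ of the reference point.

Now mollify both functions in $\tau$. Use a nonnegative kernel so narrow that $\tilde m$ varies by at most $\rho$ over any translate of its support, and that the mollified function still equals $m^*$ near zero. This gives (a) and preserves (b). For fixed $x_1,x_2,e$, the conclusion of (c) says that $f(\tau,\theta)$ belongs to the closed convex set $F(x_1,x_2)+(C_0\rho\mathbb B\times\{-e\})$. Almost all the vectors being averaged belong to this set, so (c) holds as well. $\triangle$

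## 4 Convergence of trajectories and optimal values

Let $\mathcal Y_k(\eta)\subset C([0,b];Y)$ be the set of $y$-components of trajectories of (1.2) with $z(t)\in D+\eta\mathbb B$ on $[0,b]$. We first show that (2.6) captures every limit, and then that each of its solutions can be approximated.

**Theorem 4.1** *Assume (H1)–(H3). If $\eta_k\to0$ and $y_k\in\mathcal Y_k(\eta_k)$, then a subsequence of the corresponding functions $X_k$ converges uniformly to a limiting trajectory.*

**Proof.** The difference quotients of $\Xi_k$ lie in the compact convex set $\mathcal K$. Passing to a subsequence, we have $\Xi_k\to\Xi$ uniformly. By Lemma 2.1(ii) and (2.1), $X_k\to X=(y,W):=\Gamma\Xi$ uniformly.

The functions $\Xi^1$ and $\Xi^2(\cdot)(\theta)$, with $\theta$ rational, are simultaneously differentiable almost everywhere. At such points the compactness of $\mathcal K$ makes the difference quotients of $\Xi$ converge in norm. Testing with the same coordinates gives $\Xi(t)=\int_0^t\dot\Xi$. It remains to prove that $\dot\Xi(t)\in\mathcal G(X(t))$ at each point of differentiability $t\in(0,b)$.

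Fix $T\ge1$. A *window* is a block of $\lceil T/h\rceil$ consecutive cells. Its length tends to zero as $k\to\infty$. Consider, along any subsequence, windows with first indices $j_k$ such that $j_k\Delta_k\to t$. Let $m^k$ be the piecewise affine function with $m^k(ih)=m_{j_k+i}$, and put

$$f^k(\tau,\theta):=f_{j_k+\lfloor\tau/h\rfloor}(\theta).$$

By Lemma 2.1(iii), along a further subsequence $m^k\to m$ uniformly on $[0,T]$ with $|m'|\le R$, and $f^k\to f$ weak* in $L^\infty([0,T]\times[0,1])$.

We check that $(m,f)$ is a tame process at $X(t)$. For $s=(j_k+\lfloor\tau/h\rfloor+\theta)\Delta$, formula (2.2) and Lemma 2.1 show that both $x_k(s)$ and $x_k(s-\Delta)$ converge, uniformly in $(\tau,\theta)$, to

$$\big(y(t),\,m(\tau)+W(t)(\theta)\big).$$

Hence $m(\tau)\in D_{W(t)}$, and (H1) gives the inclusion in (2.4). The first identity in (2.3) becomes

$$a_k\frac{(m^k)'(\tau)-(m^k)'(\tau-h)}h+c_k(m^k)'(\tau-h)=\bar v^k(\tau),$$

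and its limit in distributions is $Lm=\bar v$.

Finally, let $0<\kappa<\infty$. By (2.2) and Lemma 2.1, $x_k(s)-x_k(s-\Delta)\to0$ uniformly on all cells contained in $[0,b]$. So $\operatorname{dist}(\bar v_j,K)\to0$ uniformly over these cells, and Lemma 2.1(i) gives $\kappa m'\in K$.

The averages of $\Lambda f_j$ over the chosen windows converge in norm to the mean of $(m,f)$. By Corollary 3.2, that mean lies in $\mathcal G(X(t))+(C/T)\mathbb B$. The windows were arbitrary. Arguing by contradiction, we therefore find $s_0>0$ and $k_0$ such that, for $k\ge k_0$, the average over every window in $[t,t+s_0]$ lies in the closed convex set $\mathcal G(X(t))+(2C/T)\mathbb B$.

For $0<s\le s_0$, tile $[t,t+s]$ by windows, leaving a remainder of vanishing length. Letting $k\to\infty$ gives

$$\frac{\Xi(t+s)-\Xi(t)}s\in\mathcal G(X(t))+\frac{2C}T\mathbb B.$$

Let $s\downarrow0$ and then $T\to\infty$ to complete the proof. $\triangle$

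**Theorem 4.2** *Assume (H1)–(H3). For every $y\in\mathcal Y$ and $\eta>0$, one has $y\in\mathcal Y_k(\eta)+\eta\mathbb B$ for all sufficiently large $k$.*

**Proof.** Let $X=(y,W)=\Gamma\Xi$ be a limiting trajectory, with $\dot\Xi=g$. It is Lipschitz with a constant depending only on the data. We shall prescribe the algebraic variable in advance and then solve for the differential one.

*Choice of loops.* Fix a small $\nu>0$. Divide $[0,b]$ into equal intervals $I_1,\dots,I_N$ of length $b/N\le\nu$, and choose $t_i\in I_i$ such that

$$g(t_i)\in\mathcal G(X(t_i)),\qquad\sum_i\int_{I_i}\|g(t)-g(t_i)\|\,dt\le\nu.$$

This is possible for large $N$. Indeed, the average of the last sum over all choices of the $t_i$ tends to zero, by the density of continuous functions in $L^1$.

Write $X(t_i)=(y^i,W^i)$ and choose $m^i\in D_{W^i}$. Put $m^0:=z_0$ and $W^0:=0$. With a constant $C_1$ specified below, define

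$$\rho_i:=C_1\Big(\nu+\frac bN\sum_{l<i}\rho_l\Big),\qquad\text{so that}\quad\rho_i\le C_1e^{C_1b}\nu.\tag{4.1}$$

For small $\nu$, Lemma 3.4 applies to $g(t_i)$, $m^i$, and $\rho_i$. Call the resulting periodic pair the $i$th *loop*. Below, $o(1)$ refers to $k\to\infty$ with $\nu$ and the loops fixed.

*The algebraic variable.* Construct a pair $(m^*,f^*)$ in the fast time $\tau=t/\sigma$ as follows. On $I_i/\sigma$, first move from $m^{i-1}$ to $m^i$ along the segment between them. Use a smooth motion, independent of $k$ and constant near its endpoints, with $|Lm^*|\le r/4$. Then run as many full periods of the $i$th loop as fit, and rest at $m^i$ for the remaining time. Extend $m^*$ by constants outside $[0,b/\sigma]$. Outside the loops put $f^*:=(0,Lm^*)$. The first three derivatives of $m^*$ are bounded independently of $k$.

Say that the $j$th cell has *type $i$* if $j\Delta\in I_i$. Call it *active* if $jh$ falls within a loop, and *idle* otherwise. The idle cells in $[0,b]$ have total length $o(1)$. Define

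$$v_j(\theta):=v^*(jh,\theta)+e_j,$$

where the vectors $e_j$ are chosen so that the first identity in (2.3) holds with $m_j=m^*(jh)$. Taylor's formula gives $\max_j|e_j|=o(1)$.

Let $z_k$ be the solution of the linear $z$-equation with this velocity $v$ and history $z_0$. Since $m_{-1}=m_0=z_0$, Lemma 2.1(i) gives $z_k(j\Delta)=m^*(jh)$ exactly.

*An a priori estimate.* Consider any measurable $u$ with $|u|\le M$ and

$$|u((j+\theta)\Delta)-u^*(jh,\theta)|\le C_0\rho_i\quad\text{on active cells of type }i.\tag{4.2}$$

Let $y_k$, $X_k$, and $\Xi_k$ be generated by $(u,v)$. Note that $\mathcal J$ annihilates the constants $e_j$. By Lemma 3.4(a), (b), and Riemann summation, the increment of $\Xi_k$ over $I_l$ differs from $|I_l|g(t_l)$ by at most $2C_0\rho_l|I_l|+o(1)$. A part of a single interval contributes at most $C\nu$. Consequently, (2.1) and Lemma 2.1(ii) give, on cells of type $i$,

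$$\|X_k(t)-X(t_i)\|\le C_2\Big(\nu+\frac bN\sum_{l<i}\rho_l\Big)+o(1).$$

Here $C_2$ does not depend on $C_1$ or $\nu$, and the remainder is uniform in $u$. Take $C_1:=4C_2$. Using (2.2) and Lemma 2.1(ii) once more, we obtain for large $k$

$$|y_k(s)-y^i|\le\frac{\rho_i}2,\qquad|z_k(s)-m^*(jh)-W^i(\theta)|\le\frac{\rho_i}2,\qquad s\in\{t,t-\Delta\},\tag{4.3}$$

whenever $t=(j+\theta)\Delta\le b$ lies in a cell of type $i$. The second inequality does not involve $u$. It holds unconditionally, since (4.2) can be satisfied by sampling $u^*$.

By construction and the convexity of $D$, we also have

$$\operatorname{dist}\big(m^*(jh)+W^i(\theta),D\big)\le\|W^i-W^{i-1}\|\le C\nu.\tag{4.4}$$

*The differential variable.* Let $\pi_i$ be the metric projection onto $y^i+(\rho_i/2)\mathbb B$. For $t$ in a cell of type $i$, let $U(t,y_1,y_2)$ be the set of $u\in Y$ such that

$$(u,v(t))\in F\big((\pi_iy_1,z_k(t)),(\pi_iy_2,z_k(t-\Delta))\big)$$

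and, if the cell is active, $|u-u^*(jh,\theta)|\le C_0\rho_i$.

On active cells this set is nonempty for large $k$ and a.e. $t$, by (4.3) and Lemma 3.4(c). On idle cells $|v(t)|\le r/2$. There, by (4.1), (4.3), and (4.4), both arguments of $F$ are within $C\nu$ of a common point of $Y\times D$. For small $\nu$, (H1) and (H3) show that the $Z$-projection of this value of $F$ contains $(r/2)\mathbb B$. So $U$ is nonempty on idle cells too.

The multifunction $U$ is bounded, has compact convex values and a jointly measurable graph, and is upper semicontinuous in $(y_1,y_2)$. An ordinary differential inclusion whose right-hand side is bounded, nonempty compact convex-valued, measurable in time, and upper semicontinuous in the state has a solution on the whole interval [7, §5]. Applying this on successive cells, we solve

$$\frac d{dt}[y_k(t)-Sy_k(t-\Delta)]\in U(t,y_k(t),y_k(t-\Delta))$$

with history $y_0$. The resulting velocity satisfies (4.2). By (4.3), the projections $\pi_i$ leave their arguments unchanged, so $(y_k,z_k)$ solves (1.2).

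Finally, (4.1), (4.3), and (4.4) give $\max|y_k-y|\le C\nu$ and $z_k(t)\in D+C\nu\mathbb B$. It suffices to choose $\nu$ with $C\nu\le\eta$. $\triangle$

**Corollary 4.3** *Under (H1)–(H3), the set $\mathcal Y$ is nonempty and compact. There is a sequence $\eta_k^0\to0$ such that, whenever $\eta_k^0\le\eta_k\to0$,*

$$\operatorname{haus}(\mathcal Y_k(\eta_k),\mathcal Y)\to0\qquad\text{and}\qquad\inf(P_k)\to\inf(P),$$

*with the convention $\inf\emptyset=+\infty$. If $(P)$ is feasible, then the $y$-components of any asymptotically optimal sequence for $(P_k)$ have a subsequence converging uniformly to an optimal solution of $(P)$.*

**Proof.** Nonemptiness follows from Theorem 5.1(i) below, whose proof does not use this corollary. The set $\mathcal Y$ is bounded and equi-Lipschitz, hence totally bounded. Applying Theorem 4.2 to a finite net, we get $\mathcal Y\subset\mathcal Y_k(\eta)+\eta\mathbb B$ for each fixed $\eta>0$ and all large $k$. A diagonal choice gives $\eta_k^0\to0$ such that

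$$\mathcal Y\subset\mathcal Y_k(\eta_k^0)+\eta_k^0\mathbb B\quad\text{for large }k.\tag{4.5}$$

Together with Theorem 4.1, this proves that $\mathcal Y$ is closed and gives the Hausdorff convergence.

By (4.5), every feasible arc of $(P)$ is a uniform limit of $y$-components of feasible arcs of $(P_k)$. By Theorem 4.1, every sequence of such components has a subsequence converging to a feasible arc of $(P)$. The remaining assertions follow from the continuity of $\varphi$. $\triangle$

## 5 Comparison with the implicit inclusion

Let $\mathcal Y_0$ be the uniform closure of the arcs $y$ that start at $y_0$ and satisfy (1.4) with some measurable $z(t)\in D$. Lemma 3.3, applied with $f^0=f^1=(u,0)$, shows that the set $\{u\mid(u,0)\in F(y,z)\}$ is Lipschitz in $(y,z)\in Y\times D$. Hence

$$G_0(y):=\{u\mid(u,0)\in F(y,z)\text{ for some }z\in D\}$$

is Lipschitz with nonempty compact values. By the Filippov–Ważewski relaxation theorem [3], $\mathcal Y_0$ is the nonempty solution set of

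$$E\dot y\in\operatorname{co}G_0(y),\qquad y(0)=y_0.$$

Requiring $z$ to be continuous, as in [16], gives the same closure: approximate $z$ in $L^1$ and apply Filippov's theorem [3].

**Theorem 5.1** *Under (H1)–(H3) the following assertions hold.*

(i) *$\mathcal Y_0\subset\mathcal Y$.*

(ii) *If the graph of $F(y,\cdot)$ over $D$ is convex for every $y$, then $\mathcal Y=\mathcal Y_0$.*

(iii) *Fix $A$, $b$, and the sequences $\Delta_k,\varepsilon_k$. The equality $\mathcal Y=\mathcal Y_0$ holds for all $F,D,x_0$ satisfying (H1) and (H3) if and only if $d=1$ and $\varepsilon_k/\sqrt{\Delta_k}\to\infty$.*

**Proof.** Constant fast processes show that $G_0(y)\subset G(y)$. Since $G(y)$ is convex, (2.5) gives (i).

For (ii), average $(m(\tau)+W(\theta),f(\tau,\theta))$ over $\theta$ and over a period in $\tau$. The result lies in the graph of $F(y,\cdot)$ over $D$. Its $v$-component is zero, since $Lm$ has zero mean. Thus the projection of $\mathcal G(y,W)$ onto $Y$ lies in $G_0(y)$.

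For sufficiency in (iii), let $d=1$ and $\kappa=\infty$. Then $\alpha=\infty$, and a periodic process at $(y,0)$ satisfies $(\bar u,m')\in F(y,m)$. Regard a period as a probability space with normalized Lebesgue measure. Since $m$ is scalar, $\mathbb E[\psi(m)m']=0$ for every continuous $\psi$. Therefore $\mathbb E[m'\mid m]=0$. Convexity gives $(\mathbb E[\bar u\mid m],0)\in F(y,m)$ almost surely, so $\mathbb E\bar u\in\operatorname{co}G_0(y)$. Hence $G=\operatorname{co}G_0$.

Necessity follows from the next proposition. If $d=1$ and $\kappa<\infty$, take any $\Phi$ that is nonconstant on $D$. If $d\ge2$, take $\Phi$ whose Jacobian at some point of $D$ is neither symmetric nor skew-symmetric. $\triangle$

**Proposition 5.2** *Let $D$ have nonempty interior and contain $z_0$. Let $e\in Y\setminus\{0\}$, and let $\Phi\colon Z\to Z$ be bounded, Lipschitz, and $C^1$. Consider the multifunction, independent of the delayed state,*

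$$F(y,z)=\big\{(\langle\Phi(z),v\rangle e,\,v)\ \big|\ |v|\le1\big\}.$$

*Then $\mathcal Y=\mathcal Y_0$ if and only if the Jacobian $\nabla\Phi$ is, throughout $D$,*

- *symmetric, when $\kappa=\infty$;*
- *skew-symmetric, when $\kappa=0$ and $\alpha=\infty$;*
- *zero, when $\alpha<\infty$ or $0<\kappa<\infty$.*

**Proof.** Assumptions (H1) and (H3) hold with $r=1/2$, and $\mathcal Y_0$ consists of the constant arc. The set $G$ does not depend on $y$. By (2.5), the equality $\mathcal Y=\mathcal Y_0$ implies $G=\{0\}$, and the two conditions are equivalent when $\alpha=\infty$.

Let $m$ be a smooth $1$-periodic curve in $D$. For small $s>0$, the curve $\tau\mapsto m(s\tau)$ defines a fast process with $W=0$. The integral of the coefficient of $e$ over its period is

$$-s\int_0^1\langle\nabla\Phi(m)m',m'\rangle\,d\tau+\kappa\oint\langle\Phi(m),dm\rangle\quad(\kappa<\infty),\qquad\oint\langle\Phi(m),dm\rangle\quad(\kappa=\infty).$$

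The circulation vanishes for all such curves exactly when $\nabla\Phi$ is symmetric. The quadratic term vanishes for all of them exactly when $\nabla\Phi$ is skew-symmetric, as small rectilinear oscillations show. Since $s$ can be varied, $G=\{0\}$ forces each term that is present to vanish. Conversely, the same integration by parts applies to every periodic fast process with $W=0$. This settles the case $\alpha=\infty$.

Let $\alpha<\infty$ and $\mathcal Y=\mathcal Y_0$. We already know that $\nabla\Phi$ is skew-symmetric. Take $m\in\operatorname{int}D$ and a smooth $w\in\mathcal W$ of small $C^1$-norm. The processes with constant $m$ and $v=(1+\alpha t)w'(\theta)$ generate a limiting trajectory with $W(t)=tw$. Its $y$-component must be constant, so

$$\int_0^1\langle\Phi(m+tw),w'\rangle\,d\theta=0\quad\text{for }t\in[0,b].$$

Differentiation at $t=0$ gives $\int_0^1\langle\nabla\Phi(m)w,w'\rangle\,d\theta=0$. Taking circles for $w$ shows that $\nabla\Phi(m)$ is symmetric, and hence zero. Conversely, if $\Phi$ is constant on $D$, then Theorem 5.1(ii) applies. $\triangle$

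In the next two examples $n=2$, $d=1$, $S=0$, $x_0=0$, $\Omega=\mathbb R$, and $\varphi(y)=y$. To satisfy (H1), we truncate $z$ in the formulas for $F$ outside $[-2,2]$. In both examples the implicit problem has value zero.

**Example 5.3 (an exact gap).** Let $D=[-1,1]$ and $F=\{(zv,v)\mid|v|\le1\}$. If $\Delta_k\ll\varepsilon_k\ll\sqrt{\Delta_k}$, then $\min(P)=-2b/3$.

Indeed, consider a periodic motion with $|m|\le1$ and $|m''|\le1$. It must be able to stop before reaching the boundary in both time directions, so $(m')^2\le2(1-|m|)$. Writing $\mu$ for the mean of $(m')^2$, we obtain

$$\mu=-\operatorname{mean}(mm'')\le\operatorname{mean}|m|\le1-\mu/2.$$

Thus $\mu\le2/3$, with equality for the oscillation $m''=-\operatorname{sign}m$ of amplitude one. Hence $G(y)=[-2/3,0]$.

**Example 5.4 (both parameters affect the value).** Let $D=[-\varrho,\varrho]$ with $0<\varrho\le1$, let $\gamma\in\mathbb R$, and let

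$$F=\{(u,v)\mid|v|\le1,\ v^2+\gamma zv\le u\le1+\gamma zv\}.$$

This amounts to minimizing $\int_0^b(v^2+\gamma zv)\,dt$. We claim that

$$\min(P)=0\ \text{ for every }b>0\quad\Longleftrightarrow\quad-4\pi\alpha\le\gamma\le\kappa^2.\tag{5.1}$$

In particular, different admissible pairs $(\alpha,\kappa)$ give different limiting problems. The computation is a frequency test of the kind used in periodic optimization [4].

Let $W=0$. By Jensen's inequality, the least mean cost of a periodic motion $m$ is the mean of $(Lm)^2+\gamma mLm$. This equals

$$\operatorname{mean}\big((m'')^2+(\kappa^2-\gamma)(m')^2\big)\quad(\kappa<\infty),\qquad\operatorname{mean}\big((m')^2\big)\quad(\kappa=\infty).$$

If $\gamma>\kappa^2$, a sinusoid of small amplitude and frequency makes it negative, so $\min(P)<0$ for every $b$. If $\gamma\le\kappa^2$, it is nonnegative. This proves (5.1) except when $\alpha<\infty$ and $\gamma\le0$.

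In that case $\kappa=0$, and the mean of $\gamma mm''$ is nonnegative. By Jensen's inequality and weak lower semicontinuity, every element of $\mathcal G(y,W)$ has the form $(u,\mathcal J\hat v)$ with

$$\int_0^1\hat v\,d\theta=0,\qquad u\ge\int_0^1(\hat v^2+\gamma W\hat v)\,d\theta.$$

Along a limiting trajectory we therefore have

$$y(b)\ge Q(\hat v):=\int_0^b\!\!\int_0^1(\hat v^2+\gamma W\hat v)\,d\theta\,dt,\qquad W(t)=\int_0^te^{-\alpha(t-s)}\mathcal J\hat v(s)\,ds.$$

Every $\hat v$ with zero $\theta$-mean and sufficiently small $L^\infty$-norm is realized with equality by taking $m=0$. By homogeneity and density, $\min(P)=0$ exactly when the quadratic form $Q$ is nonnegative on such functions in $L^2$.

Expanding $\hat v=\sum_{l\ne0}\hat v_l(t)e^{2\pi il\theta}$, we get

$$Q(\hat v)=\sum_{l\ne0}\Big(\|\hat v_l\|^2+\frac\gamma{2\pi l}\langle B\hat v_l,\hat v_l\rangle\Big).$$

Here $B$ is the self-adjoint operator on $L^2(0,b)$ with kernel $\operatorname{sign}(t-s)e^{-\alpha|t-s|}/(2i)$. Complex conjugation shows that its spectrum is symmetric. Thus $Q\ge0$ if and only if $|\gamma|\,\|B\|\le2\pi$.

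For $\alpha>0$, the operator $B$ is the compression to $[0,b]$ of the convolution with symbol $-\xi/(\alpha^2+\xi^2)$. Its norm increases to $1/(2\alpha)$ as $b\to\infty$. For $\alpha=0$, the equation $B\psi=\mu\psi$ gives $\psi=i\mu\dot\psi$ and $\psi(b)=-\psi(0)$, so $\|B\|=b/\pi$. This proves (5.1).

For a fixed matrix $A$, that is, for $\varepsilon_k=0$, the conclusion is as follows. If $\gamma>0$, the inertial motion produces a gap on every horizon. If $\gamma<0$, the profile produces a gap exactly when $b>2\pi^2/|\gamma|$.

These conclusions do not depend on $\varrho$. Applying Theorem 4.2 to a smaller interval $D$ shows that the gaps persist with $\eta_k=0$. Adding a positive multiple of $\int v^2dt$ to the cost only rescales $\gamma$ and the value. So for $\varepsilon_k=0$ and $\gamma>0$, neither a fixed localization of $z$ nor a fixed quadratic penalty on $v$ removes the gap.

## 6 Optimality conditions for the limiting problem

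We finish with Hamiltonian conditions of the form suggested in [16, Remark 6.3], for the problem that actually arises in the limit. They involve the *effective Hamiltonian*

$$\mathcal H(y,p):=\max_{u\in G(y)}\langle p,u\rangle=\sup\frac1T\int_0^T\langle p,u(\tau)\rangle\,d\tau.$$

The supremum is over all $T>0$ and all $T$-periodic pairs $(m,u)$ with $m(\tau)\in D$ and $(u,Lm)\in F(y,m)$. Below, $\partial$ and $N$ denote the limiting subdifferential and normal cone.

**Theorem 6.1** *Assume (H1)–(H3), and let $\varphi$ be locally Lipschitz. Suppose that one of the following holds:*

(a) *$\alpha=\infty$ and $\bar y$ is optimal for $(P)$;*

(b) *$\bar y$ minimizes $\varphi(y(b))$ over $y\in\mathcal Y_0$ with $y(b)\in\Omega$, and this minimum equals $\min(P)$.*

*Then there are $\lambda\ge0$ and an absolutely continuous $p\colon[0,b]\to Y$ such that*

$$\lambda+|p(b)|>0,\qquad-E^*p(b)\in\lambda\partial\varphi(\bar y(b))+N(\bar y(b);\Omega),$$

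*and, almost everywhere,*

$$\frac d{dt}[E^*p]\in\operatorname{co}\big\{w\ \big|\ (-w,E\dot{\bar y})\in\partial\mathcal H(\bar y,p)\big\},\qquad\langle p,E\dot{\bar y}\rangle=\mathcal H(\bar y,p).$$

*In case* (b) *one also has*

$$\mathcal H(\bar y(t),p(t))=\max\big\{\langle p(t),u\rangle\ \big|\ (u,0)\in F(\bar y(t),z),\ z\in D\big\}\quad\text{a.e.}\tag{6.1}$$

**Proof.** We first show that $G$ is Lipschitz. Let $u\in G(y)$ and $\rho:=|\hat y-y|\in(0,\rho_0]$. Apply Lemma 3.4 to $(u,0)\in\mathcal G(y,0)$. Use its part (c) with $e=0$ and $x_1=x_2=(\hat y,m(\tau))$. A measurable selection of $\hat u$ gives a periodic process at $(\hat y,0)$, and hence $\operatorname{dist}(u,G(\hat y))\le2C_0\rho$.

By (2.5), every solution of $E\dot y\in G(y)$ starting at $y_0$ belongs to $\mathcal Y$. In both cases $\bar y$ is such a solution. It therefore solves the Mayer problem for the ordinary inclusion $\dot y\in E^{-1}G(y)$, whose right-hand side is Lipschitz with nonempty compact convex values.

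For such a problem, with Hamiltonian $H$, the Euler–Lagrange conditions of [15] and their dualization in [17] give $\lambda\ge0$ and an absolutely continuous $\tilde p$ satisfying $\lambda+|\tilde p(b)|>0$ and

$$\dot{\tilde p}\in\operatorname{co}\{w\mid(-w,\dot{\bar y})\in\partial H(\bar y,\tilde p)\},\qquad\langle\tilde p,\dot{\bar y}\rangle=H(\bar y,\tilde p)\quad\text{a.e.},$$

$$-\tilde p(b)\in\lambda\partial\varphi(\bar y(b))+N(\bar y(b);\Omega).$$

Here $H(y,E^*p)=\mathcal H(y,p)$, so the substitution $\tilde p=E^*p$ gives the stated conditions. In case (b) we have $E\dot{\bar y}\in\operatorname{co}G_0(\bar y)\subset G(\bar y)$, and the maximum condition implies (6.1). $\triangle$

Condition (6.1) is a necessary test for the absence of a gap. Along some adjoint arc, no periodic motion of the fast system may outperform the best equilibrium.

**Remark 6.2** The results do not cover Jordan blocks at the eigenvalue $1$, other eigenvalues on or outside the unit circle, or algebraic equations for which (H3) fails. The stronger form of (H3) for $0<\kappa<\infty$ serves only to absorb the friction term in Lemma 3.1. We do not claim that it is necessary.
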